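\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Mimamsa}{M\={\i}m\={a}\d{m}s\={a}}
\newcommand{\bMDL}{\mathsf{bMDL}}
\newcommand{\Sf}{\mathsf{S4}}
\newcommand{\Sfi}{\mathsf{S5}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Ck}{\mathsf{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\GP}{\mathsf{G}_P}
\newcommand{\F}{\mathcal{F}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\var}{\mathrm{var}}
\newcommand{\trs}[1]{\llbracket #1\rrbracket}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PSP}{\mathsf{PSPACE}}
\newcommand{\EXP}{\mathsf{EXPTIME}}
\newcommand{\NEXP}{\mathsf{NEXPTIME}}

\title{{\Mimamsa} deontic logic with aggregation and consistency
principles: a complexity trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{{\Mimamsa} deontic logic: a complexity trichotomy}
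\institute{}

\begin{document}
\maketitle

\begin{abstract}
Basic {\Mimamsa} deontic logic, a dyadic deontic extension of $\Sf$, is known
to be decidable in exponential time. We show that it is $\PSP$-complete, and
that consistency of finitely many global assumptions in it is $\NP$-complete.
More generally, we classify its extensions by finitely many principles which
aggregate obligations under a common condition or require them to be
compatible. Each extension has a cut-free sequent calculus and is $\PSP$-,
$\EXP$- or $\NEXP$-complete, according to an explicit criterion. If $\Sf$ is
replaced by any consistent normal extension, the deontic logic inherits
decidability, frame completeness and the finite model property from it.
\end{abstract}

\section{Introduction}

We determine the complexity of basic {\Mimamsa} deontic logic ($\bMDL$) and of
an infinite family of its extensions. Ciabattoni, Freschi, Genco and
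Lellmann~\cite{CFGL} obtained $\bMDL$ from the rules by which the {\Mimamsa}
school interprets Vedic prescriptions. They proved cut elimination,
completeness for a neighbourhood semantics, the finite model property and an
$\EXP$ upper bound. Their main application is a question of \emph{outer
consistency}: whether given prescriptions, such as those about the \'Syena
sacrifice, can be assumed globally without contradiction.

Two features of $\bMDL$ are open to variation. Its alethic base is $\Sf$,
which was chosen for simplicity. Its obligations are only pairwise compatible,
and cannot be combined into new ones. We therefore allow any consistent normal
extension of $\Sf$ as the base, and add any finite set of \emph{aggregation}
and \emph{consistency} principles. These say that a given positive combination
of obligations with the same condition is obligatory, respectively possible.

Over $\Sf$ there are three cases (Theorem~\ref{thm:main}). If no proper
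aggregation is added, the logic is $\PSP$-complete and outer consistency is
$\NP$-complete. This includes $\bMDL$ itself. The extensions of $\bMDL$ by
conjunctive aggregation and by majority aggregation are $\EXP$-complete. Every
other logic in the family is $\NEXP$-complete. We also give cut-free calculi
for all these logics. For arbitrary bases we show that decidability, frame
completeness and the finite model property transfer, and we determine the
complexity of outer consistency.

\paragraph{Related work.}
The bound in~\cite{CFGL} comes from the general method of~\cite{LP}, and we
know of no better published bound for $\bMDL$. Later work on {\Mimamsa}
studies a system with prohibitions, recommendations and specificity, but no
alethic modality~\cite{LGC}, and logics for individual
authors~\cite{Berkel,Mahler}. Vardi~\cite{Vardi} proved $\NP$ bounds for
non-normal logics without aggregation, and Hausmann and Schr\"oder~\cite{HS}
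proved one for monotone logic with the universal modality. Our $\NP$ bound
over $\Sfi$ is a dyadic relative of these results. The principles $\Ck_k$
below are the weak aggregation axioms of Schotch and Jennings~\cite{SJ}; for
the completeness and complexity of their monadic logics see~\cite{AB,Allen}.
The link between weak aggregation and hypergraph colouring appears
in~\cite{AB} and in the logics of non-colourable hypergraphs of Ding, Liu and
Wang~\cite{DLW}. We extend this link to homomorphism problems, and apply the
algebraic theory of constraint satisfaction~\cite{BK,BOP}. For majority
aggregation our dividing line is the one found by Hell and
Ne\v{s}et\v{r}il~\cite{HN} for graph homomorphisms.

\section{Extending $\bMDL$ with deontic principles}

Formulae are built from variables with the Boolean connectives, $\Box$ and the
binary operator $\Ob(\varphi/\theta)$, which says that $\varphi$ is obligatory
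under the condition $\theta$. We write $\Diamond$ for $\neg\Box\neg$ and $[n]$
for $\{1,\dots,n\}$. The logic $\bMDL$ is $\Sf$ with the schemata
\begin{align}
&\Box(\varphi\to\psi)\land\Ob(\varphi/\theta)\to\Ob(\psi/\theta),
  \label{ax1}\\
&\Box(\psi\to\neg\varphi)\to\neg(\Ob(\varphi/\theta)\land\Ob(\psi/\theta)),
  \label{ax2}\\
&\Box(\psi\leftrightarrow\theta)\land\Ob(\varphi/\psi)\to\Ob(\varphi/\theta).
  \label{ax3}
\end{align}

\begin{definition}
A \emph{positive formula} of arity $n\ge1$ is built with $\land$ and $\lor$
from $p_1,\dots,p_n$, all of which occur in it. The \emph{aggregation
principle} and the \emph{consistency principle} of such a formula $t$ are the
schemata
\begin{align*}
\A(t):\quad&\Ob(\varphi_1/\theta)\land\dots\land\Ob(\varphi_n/\theta)
  \to\Ob(t(\varphi_1,\dots,\varphi_n)/\theta),\\
\D(t):\quad&\Ob(\varphi_1/\theta)\land\dots\land\Ob(\varphi_n/\theta)
  \to\Diamond\, t(\varphi_1,\dots,\varphi_n).
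\end{align*}
\end{definition}

The main examples are $\D_n:=\D(p_1\land\dots\land p_n)$ and $\Ck_k:=\A(m_k)$,
where $m_k:=\bigvee_{1\le i<j\le k+1}(p_i\land p_j)$. Thus $\Ck_1$ closes
obligations under conjunction and $\Ck_2$ under ternary majority.
Axiom~\eqref{ax2} is $\D_2$ in contraposed form.

Throughout, $L$ is a consistent normal modal logic containing $\Sf$, and $P$
is a finite set of principles. We always count $\D_2$ as a member of $P$.

\begin{definition}
The axioms of $L[P]$ are the substitution instances of theorems of $L$, the
schemata \eqref{ax1}--\eqref{ax3} and the members of $P$. Its rules are modus
ponens and necessitation. A finite set $\mathcal A$ of formulae is \emph{outer
consistent} in $L[P]$ if these rules do not derive $\bot$ from $\mathcal A$
and the axioms.
\end{definition}

Thus $\bMDL=\Sf[\D_2]$. By the usual deduction theorem for extensions of
$\Sf$, the set $\mathcal A$ is outer consistent iff
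$\neg\Box\bigwedge\mathcal A$ is not a theorem.

\subsection{From principles to complexity classes}

Let $t$ be positive of arity $n$. Call $Z\subseteq[n]$ \emph{$t$-null} if $t$
is false when exactly the $p_j$ with $j\in Z$ are true. Subsets of null sets
are null, $\emptyset$ is null, and $[n]$ is not. A \emph{$k$-structure} is a
set together with a set of $k$-tuples over it, called \emph{edges}.
Homomorphisms are maps that preserve edges.

\begin{definition}
The \emph{degree} of $t$ is the largest $k$ such that $[n]$ is not a union of
$k$ (not necessarily distinct) $t$-null sets. It is $\infty$ if the null sets
do not cover $[n]$. The degree of $P$ is the least degree of a $t$ with
$\A(t)\in P$, or $\infty$ if there is no such $t$.

Suppose that $P$ has finite degree $k$, and let $\D(s)\in P$ with $s$ of arity
$n$. The \emph{template} of $\D(s)$ is the $k$-structure on the $s$-null sets
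whose edges are the tuples with union $[n]$. We say that $P$ is in
\begin{itemize}
\item \emph{class I} if its degree is $\infty$;
\item \emph{class II} if its degree is $1$, or if its degree is $2$ and all its
templates are bipartite graphs;
\item \emph{class III} otherwise.
\end{itemize}
\end{definition}

The class is computable from $P$. If $t$ has degree $\infty$, then some
singleton $\{j\}$ is not null. So $p_j\to t$ is a tautology and $\A(t)$ follows
from~\eqref{ax1}. In class~I the aggregation principles can therefore be
dropped.

In complexity statements $L$ and $P$ are fixed, and reductions are
polynomial-time many-one.

\begin{theorem}\label{thm:main}
Let $L$ be a consistent normal extension of $\Sf$ and $P$ a finite set of
aggregation and consistency principles.
\begin{enumerate}
\item $\Sf[P]$ has a cut-free sequent calculus with the subformula property
(in general with infinitely many rule schemata).
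\item $L[P]$ is conservative over $L$. It is decidable, is frame complete, or
has the finite model property iff $L$ has the same property. If $P$ is in
class~I, then $L$ and $L[P]$ reduce to each other.
\item The following problems are complete for the classes shown.
\begin{center}
\renewcommand{\arraystretch}{1.15}\setlength{\tabcolsep}{6pt}
\begin{tabular}{c|ccc}
class & theoremhood & theoremhood & outer consistency\\
of $P$ & in $\Sf[P]$ & in $\Sfi[P]$ & in $L[P]$, for $L\subseteq\Sfi$\\\hline
I & $\PSP$ & $\mathsf{co}\NP$ & $\NP$\\
II & $\EXP$ & $\EXP$ & $\EXP$\\
III & $\NEXP$ & $\NEXP$ & $\mathsf{co}\NEXP$
\end{tabular}
\end{center}
\item If $L\not\subseteq\Sfi$, outer consistency in $L[P]$ is $\NP$-complete.
\end{enumerate}
\end{theorem}

\begin{example}
The logics $\Sf[\D_n]$, among them $\bMDL$, are $\PSP$-complete. The
$m_k$-null sets are those with at most one element, so $m_k$ has degree $k$.
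In degree $2$ the template of $\D_2$ consists of an edge and an isolated
vertex, while that of $\D_3$ contains the triangle $\{1,2\},\{1,3\},\{2,3\}$.
Hence $\Sf[\Ck_1]$ and $\Sf[\Ck_2]$ are $\EXP$-complete, whereas
$\Sf[\Ck_2,\D_3]$ and all $\Sf[\Ck_k]$ with $k\ge3$ are $\NEXP$-complete.
\end{example}

\section{Proof Theory of $L[P]$}

We record repeated uses of the principles by terms. The variables
$x_1,x_2,\dots$ are \emph{$P$-terms}. If $\tau_1,\dots,\tau_n$ are $P$-terms,
then $t(\tau_1,\dots,\tau_n)$ is a $P$-term when $\A(t)\in P$, and a
\emph{conflict term} when $\D(t)\in P$. We write $\var(\tau)$ for the set of
those $i$ such that $x_i$ occurs in $\tau$. Induction on terms gives:

\begin{lemma}\label{lem:terms}
In $L[P]$ the formula $\bigwedge_{i\in\var(\tau)}\Ob(\varphi_i/\theta)$
implies $\Ob(\tau(\bar\varphi)/\theta)$ if $\tau$ is a $P$-term, and
$\Diamond\tau(\bar\varphi)$ if $\tau$ is a conflict term.\qed
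\end{lemma}

A sequent $\Gamma\seq\Delta$ is a pair of finite sets of formulae, read as
$\bigwedge\Gamma\to\bigvee\Delta$. Let $\Gamma^\Box$ be the set of members of
$\Gamma$ of the form $\Box\varphi$. The calculus $\GP$ has the initial sequents
$\Gamma,\varphi\seq\varphi,\Delta$ and $\Gamma,\bot\seq\Delta$, the classical
propositional rules with the principal formula kept in the premisses, and the
rules
\[
\frac{\Gamma,\Box\varphi,\varphi\seq\Delta}{\Gamma,\Box\varphi\seq\Delta}
\;\mathsf T
\qquad\qquad
\frac{\Gamma^\Box\seq\varphi}{\Gamma\seq\Box\varphi,\Delta}\;\mathsf 4
\]
\[
\frac{(\Gamma^\Box,\varphi_K\seq\theta)_{K\models\tau}\qquad
(\Gamma^\Box,\psi_i\seq\chi)_{i\in I}\qquad
(\Gamma^\Box,\chi\seq\psi_i)_{i\in I}}
{\Gamma,\{\Ob(\varphi_i/\psi_i)\mid i\in I\}\seq\Ob(\theta/\chi),\Delta}
\;\mathsf{Agg}_\tau
\]
\[
\frac{(\Gamma^\Box,\varphi_K\seq\;)_{K\models\tau}\qquad
(\Gamma^\Box,\psi_i\seq\psi_j)_{i,j\in I,\ i\ne j}}
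{\Gamma,\{\Ob(\varphi_i/\psi_i)\mid i\in I\}\seq\Delta}
\;\mathsf{Cfl}_\tau
\]
Here $\tau$ is a $P$-term in $\mathsf{Agg}_\tau$ and a conflict term in
$\mathsf{Cfl}_\tau$, and $I=\var(\tau)$. The index $K$ ranges over the subsets
of $I$ that make $\tau$ true, and $\varphi_K=\{\varphi_i\mid i\in K\}$. For
$P=\{\D_2\}$ the terms $x_1$, $x_1\land x_1$ and $x_1\land x_2$ give the three
deontic rules of~\cite{CFGL}.

\begin{lemma}\label{lem:sound}
Every sequent derivable in $\GP$ is a theorem of $\Sf[P]$.
\end{lemma}

\begin{proof}
Suppose that the premisses of $\mathsf{Agg}_\tau$ are theorems. The formula
$\tau(\bar\varphi)$ is equivalent to
$\bigvee_{K\models\tau}\bigwedge\varphi_K$. So by reasoning in $\Sf$, the
formula $\bigwedge\Gamma^\Box$ implies $\Box(\tau(\bar\varphi)\to\theta)$ and
each $\Box(\psi_i\leftrightarrow\chi)$. The conclusion follows by~\eqref{ax3},
Lemma~\ref{lem:terms} and~\eqref{ax1}. For $\mathsf{Cfl}_\tau$ we obtain
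$\Box\neg\tau(\bar\varphi)$ and each $\Box(\psi_i\leftrightarrow\psi_j)$, and
use~\eqref{ax3} and Lemma~\ref{lem:terms}. The other rules are those of
$\Sf$.\qed
\end{proof}

The converse is proved in Section~\ref{sec:sem}.

\subsection{Eliminating obligations}\label{sec:elim}

We now reduce $L[P]$ to $L$. As in Ackermann's elimination of function
symbols~\cite{Ack}, we replace obligations by variables and state the
relations that must hold among these.

Fix a formula $\varphi$, and let
$\Ob(\alpha_1/\beta_1),\dots,\Ob(\alpha_d/\beta_d)$ be its subformulae with main
operator $\Ob$. Take fresh variables $q_1,\dots,q_d$. For a subformula $\psi$
of $\varphi$, obtain $\psi^*$ by replacing each outermost occurrence of an
$\Ob(\alpha_i/\beta_i)$ by $q_i$. Put $a_i=\alpha_i^*$ and $b_i=\beta_i^*$.

In this subsection terms use only $x_1,\dots,x_d$. We identify two terms if
they contain the same variables and are classically equivalent. This leaves
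finitely many, and representatives can be computed by closing the set of
variables under the operations. Define
\begin{align*}
E_\tau(\xi)&:=\textstyle\bigwedge_{i\in\var(\tau)}
  \bigl(q_i\land\Box(b_i\leftrightarrow\xi)\bigr),\\
\Omega(\chi/\xi)&:=\textstyle\bigvee_{\tau\text{ a $P$-term}}
  \bigl(E_\tau(\xi)\land\Box(\tau(\bar a)\to\chi)\bigr).
\end{align*}
Let $\Theta$ be the conjunction of the formulae
\begin{align}
&\Omega(a_j/b_j)\to q_j
  &&\text{for }j\in[d],\label{th1}\\
&E_\tau(b_j)\to\Diamond\tau(\bar a)
  &&\text{for conflict terms $\tau$, where }j=\min\var(\tau).\label{th2}
\end{align}
The converse of~\eqref{th1} is a theorem of $\Sf$, by the disjunct $\tau=x_j$.

\begin{theorem}[Elimination]\label{thm:elim}
The formula $\varphi$ is a theorem of $L[P]$ iff $\Box\Theta\to\varphi^*$ is a
theorem of $L$.
\end{theorem}

\begin{proof}
From right to left, substitute $\Ob(\alpha_i/\beta_i)$ for each $q_i$. This
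turns $\varphi^*$ into $\varphi$. It turns \eqref{th1} and \eqref{th2} into
theorems of $L[P]$, by \eqref{ax3}, Lemma~\ref{lem:terms} and \eqref{ax1}. Now
apply necessitation and modus ponens.

For the other direction let $L_\Theta=\{\chi\mid(\Box\Theta\to\chi)\in L\}$.
Since $L\supseteq\Sf$, this set contains $L$ and $\Theta$ and is closed under
modus ponens and necessitation. Hence it is closed under replacement of
equivalents. Let $\psi\mapsto\psi^\circ$ be the translation of all formulae
which fixes variables, commutes with $\Box$ and the Boolean connectives, and
satisfies $\Ob(\chi/\xi)^\circ=\Omega(\chi^\circ/\xi^\circ)$.

We check that it sends the axioms of $L[P]$ into $L_\Theta$. This is immediate
for instances of theorems of $L$, and for \eqref{ax1} and \eqref{ax3}.
Axiom~\eqref{ax2} is covered by $\D_2$. Consider a principle $\A(t)$ or $\D(t)$
in $P$. Assume $\Omega(\chi_l/\xi)$ for all $l\in[n]$, and argue by cases on
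the terms $\tau_l$ that witness these disjunctions. For
$\tau=t(\tau_1,\dots,\tau_n)$ we obtain $E_\tau(\xi)$ and, since $t$ is
positive, $\Box(\tau(\bar a)\to t(\bar\chi))$. In the case of $\A(t)$ their
conjunction is a disjunct of $\Omega(t(\bar\chi)/\xi)$. In the case of $\D(t)$
let $j=\min\var(\tau)$. Then $E_\tau(\xi)$ implies $E_\tau(b_j)$, so
\eqref{th2} gives $\Diamond\tau(\bar a)$ and hence $\Diamond t(\bar\chi)$.

Thus, if $\varphi$ is a theorem, then $\varphi^\circ\in L_\Theta$. Moreover
$L_\Theta$ contains each $\Omega(a_j/b_j)\leftrightarrow q_j$. By induction it
contains $\psi^\circ\leftrightarrow\psi^*$ for every subformula $\psi$ of
$\varphi$. So $\varphi^*\in L_\Theta$.\qed
\end{proof}

\begin{corollary}\label{cor:red}
$L[P]$ is conservative over $L$, and is decidable iff $L$ is. If $P$ is in
class~I, the two logics reduce to each other in polynomial time.
\end{corollary}

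\begin{proof}
If $\Ob$ does not occur in $\varphi$, then $\Theta=\top$ and
$\varphi^*=\varphi$. In general $\Theta$ is computable from $\varphi$. In
class~I we first drop the aggregation principles. There remain $d$ $P$-terms,
and at most $d^n$ conflict terms for each principle of arity $n$.\qed
\end{proof}

\section{Semantics of $L[P]$}\label{sec:sem}

Positive formulae act on sets by reading $\land,\lor$ as $\cap,\cup$.

\begin{definition}
A family $\F$ of subsets of $U$ is \emph{$P$-closed} if it is closed under
supersets in $U$ and under every $t$ with $\A(t)\in P$. It is a
\emph{$P$-family} if moreover $s(X_1,\dots,X_n)\ne\emptyset$ whenever
$\D(s)\in P$ and $X_1,\dots,X_n\in\F$.
\end{definition}

We write $\gen{X_1,\dots,X_d}$ or $\gen{\bar X}$ for the least $P$-closed
family containing the sets $X_i$. The following facts are immediate.
\begin{description}
\item[(F1)] $\gen{\bar X}$ consists of the supersets of the sets
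$\tau(\bar X)$ for $P$-terms $\tau$. It is a $P$-family iff
$\tau(\bar X)\neq\emptyset$ for all conflict terms $\tau$, iff some $P$-family
contains all the $X_i$.
\item[(F2)] The empty family and the families
$\dot u=\{X\subseteq U\mid u\in X\}$, for $u\in U$, are $P$-families. No
$P$-family contains $\emptyset$.
\item[(F3)] If $\F$ is a $P$-family on $U$ and $f:U\to U'$ is a map, then
$\{X\subseteq U'\mid f^{-1}(X)\in\F\}$ is a $P$-family on $U'$. We call it the
\emph{image} of $\F$ under $f$.
\end{description}

\begin{definition}
A \emph{$P$-frame} $(W,R,\eta)$ consists of a non-empty preorder $(W,R)$ and a
$P$-family $\eta(w,Y)$ on $R[w]=\{v\mid wRv\}$ for all $w\in W$ and
$Y\subseteq R[w]$. A \emph{$P$-model} is a $P$-frame with a valuation. Truth
sets $\trs\varphi$ are defined as in Kripke models, with the further clause
\[
w\Vdash\Ob(\varphi/\psi)\quad\text{iff}\quad
\trs\varphi\cap R[w]\in\eta(w,\trs\psi\cap R[w]).
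\]
\end{definition}

For $P=\{\D_2\}$ these are the m-frames of~\cite{CFGL}, up to notation. When
we define a model, values of $\eta$ that we do not mention are empty. If
$(W,R)$ validates $L$, then every $P$-frame on it validates $L[P]$, since the
conditions on $\eta$ express the deontic axioms. We call $L[P]$ \emph{frame
complete} if it is the logic of a class of $P$-frames. It has the \emph{finite
model property} if these frames can be taken finite.

\begin{theorem}[Cut-free completeness]\label{thm:cutfree}
A sequent is derivable in $\GP$ iff it is a theorem of $\Sf[P]$, iff it is
valid in all finite $P$-frames.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound} it suffices to refute a given underivable sequent in
a finite $P$-model. We consider only sequents made of its subformulae. Call a
sequent \emph{saturated} if it is underivable and is itself a premiss of every
application of $\mathsf T$ or a propositional rule of which it is the
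conclusion. Every underivable sequent extends to a saturated one, by repeatedly
passing to a larger underivable premiss.

Let $W$ be the set of saturated sequents $w=(\Gamma_w\seq\Delta_w)$. Put $wRv$
iff $\Gamma_w^\Box\subseteq\Gamma_v$, and make $p$ true at $w$ iff
$p\in\Gamma_w$. Every application of $\mathsf 4$, $\mathsf{Agg}_\tau$ or
$\mathsf{Cfl}_\tau$ with conclusion $w$ and $\Gamma=\Gamma_w$ has an
underivable premiss, and this premiss extends to some $v\in R[w]$.

For a fixed $w$ write
\[
\psi^+=\{v\in R[w]\mid\psi\in\Gamma_v\},\qquad
\psi^-=\{v\in R[w]\mid\psi\in\Delta_v\}.
\]
As in bi-neighbourhood semantics~\cite{DLOP}, we approximate conditions from
both sides. Say that $\psi$ \emph{fits} $Y\subseteq R[w]$ if
$\psi^+\subseteq Y$ and $\psi^-\cap Y=\emptyset$. Put
\[
\eta(w,Y)=\gen{\,\varphi^+\mid\Ob(\varphi/\psi)\in\Gamma_w
  \text{ for some $\psi$ that fits }Y\,}.
\]
To see that this is a $P$-family, take a conflict term $\tau$ and formulae
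$\Ob(\varphi_i/\psi_i)\in\Gamma_w$ whose conditions fit $Y$. Some premiss of
$\mathsf{Cfl}_\tau$ extends to a $v\in R[w]$. Since
$\psi_i^+\cap\psi_j^-=\emptyset$, it is a premiss of the first kind. So
$v\in\tau(\bar\varphi^+)$, and (F1) applies.

We show by induction on formulae that the members of $\Gamma_w$ are true and
those of $\Delta_w$ are false at $w$. Variables, Boolean connectives and $\Box$
are treated as for $\Sf$. Let $\Ob(\varphi/\psi)\in\Gamma_w$. By induction
$\psi$ fits $\trs\psi\cap R[w]$ and $\varphi^+\subseteq\trs\varphi$, so
$\Ob(\varphi/\psi)$ is true at $w$.

Finally let $\Ob(\theta/\chi)\in\Delta_w$, and suppose that it is true at $w$.
By (F1) there are a $P$-term $\tau$ and formulae
$\Ob(\varphi_i/\psi_i)\in\Gamma_w$ such that each $\psi_i$ fits
$Y=\trs\chi\cap R[w]$ and $\tau(\bar\varphi^+)\subseteq\trs\theta$. The rule
$\mathsf{Agg}_\tau$ yields a world in one of the sets
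\[
\tau(\bar\varphi^+)\cap\theta^-,\qquad
\psi_i^+\cap\chi^-,\qquad\chi^+\cap\psi_i^-.
\]
But by induction $\theta^-$ is disjoint from $\trs\theta$ and $\chi$ fits $Y$.
So all these sets are empty, a contradiction.\qed
\end{proof}

Over other bases we obtain models from Theorem~\ref{thm:elim}, without changing
the underlying preorder. We use the notation of Section~\ref{sec:elim}.

\begin{lemma}\label{lem:expand}
A Kripke model on a preorder in which $\Box\Theta$ is true at $w$ can be
expanded to a $P$-model in which $\psi$ and $\psi^*$ agree on $R[w]$, for every
subformula $\psi$ of $\varphi$.
\end{lemma}

\begin{proof}
For $v\in R[w]$ and $Y\subseteq R[v]$ put
\[
\eta(v,Y)=\gen{\,\trs{a_i}\cap R[v]\mid v\Vdash q_i\text{ and }
\trs{b_i}\cap R[v]=Y\,}.
\]
This is a $P$-family by (F1) and \eqref{th2}. By (F1), the formula
$\Ob(a_j/b_j)$ is true at $v$ iff $\Omega(a_j/b_j)$ is. By \eqref{th1} and its
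converse, this holds iff $q_j$ is true at $v$. The claim follows by induction
on $\psi$.\qed
\end{proof}

\begin{theorem}[Transfer]\label{thm:transfer}
If $L$ is the logic of a class of preorders, then $L[P]$ is the logic of the
$P$-frames on these preorders. Moreover, $L[P]$ is frame complete, or has the
finite model property, iff the same holds for $L$.
\end{theorem}

\begin{proof}
If $\varphi$ is not a theorem of $L[P]$, then $\Box\Theta\to\varphi^*$ fails on
a preorder in the class, by Theorem~\ref{thm:elim}. Lemma~\ref{lem:expand}
refutes $\varphi$ on the same preorder. Conversely, if $L[P]$ is the logic of a
class of $P$-frames, then by conservativity $L$ is the logic of their
preorders.\qed
\end{proof}

\subsection{Models for outer consistency}

A \emph{cluster} is a non-empty set with the universal relation. The next
result does not assume that $L$ is complete or decidable.

\begin{proposition}\label{prop:cluster}
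A finite set $\mathcal A$ is outer consistent in $L[P]$ iff it is true at all
worlds of a $P$-model on a finite cluster that validates $L$.
\end{proposition}

\begin{proof}
Such a model gives outer consistency by soundness. Conversely, apply
Theorem~\ref{thm:elim} to the non-theorem $\varphi=\neg\Box\bigwedge\mathcal A$.
It shows that $\Box\chi$ is $L$-consistent, where
$\chi=\Theta\land(\bigwedge\mathcal A)^*$. Take the Lindenbaum algebra of $L$
over a finite set of variables containing those of $\chi$. In it $\Box\chi$
generates a proper filter closed under $\Box$. Extend this to a maximal such
filter, and let $B$ be the quotient.

In $B$ we have $\Box b=0$ for all $b\ne1$. Otherwise $\Box b$ would generate a
proper filter closed under $\Box$ and different from $\{1\}$, contradicting
maximality. Hence the variables generate $B$ as a Boolean algebra. So $B$ is
finite, and is the algebra of subsets of a cluster. This cluster validates $L$,
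and the natural valuation makes $\chi$ true everywhere. Now apply
Lemma~\ref{lem:expand}.\qed
\end{proof}

\begin{corollary}\label{cor:outer}
If $L\subseteq\Sfi$, then $L[P]$ and $\Sfi[P]$ have the same outer consistent
sets. Otherwise outer consistency in $L[P]$ is $\NP$-complete.
\end{corollary}

\begin{proof}
Since $\Sfi$ is the logic of the finite clusters, they all validate $L$ iff
$L\subseteq\Sfi$. This gives the first claim. A cluster has every smaller
cluster as a p-morphic image. So if $L\not\subseteq\Sfi$, only finitely many
$P$-frames are relevant in Proposition~\ref{prop:cluster}, and we can guess one
of them with a valuation. For hardness, a propositional formula is outer
consistent iff it is satisfiable, since the one-point cluster validates every
consistent normal extension of $\Sf$.\qed
\end{proof}

\section{Complexity of $L[P]$}

Corollary~\ref{cor:red} deals with class~I, so let $P$ have finite degree $k$.
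Given subsets $X_1,\dots,X_d$ of a finite non-empty set $U$, with $d\ge1$, let
$G(\bar X)$ be the $k$-structure on $U$ whose edges are the $k$-tuples that
meet every $X_i$.

The next lemma underlies both the upper and the lower bounds. Its first part is
a finite form of the completeness of weak aggregation~\cite{AB}. The reduction
to $m_k$ reflects the structure of Post's lattice~\cite{Post}, and the
induction is the near-unanimity argument of Baker and Pixley~\cite{BP}.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item A set $X\subseteq U$ belongs to $\gen{\bar X}$ iff it meets every edge of
$G(\bar X)$.
\item $\gen{\bar X}$ is a $P$-family iff $G(\bar X)$ has no homomorphism to a
template of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The family of sets that meet every edge contains the $X_i$ and is closed
under supersets. Let $Y_1,\dots,Y_n$ belong to it, let $\A(t)\in P$, and let
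$(u_1,\dots,u_k)$ be an edge. The $k$ sets $\{j\mid u_l\in Y_j\}$ cover $[n]$.
Since $t$ has degree at least $k$, one of them is not $t$-null. The
corresponding $u_l$ lies in $t(\bar Y)$. So this family is $P$-closed and
contains $\gen{\bar X}$.

For the converse we first show that $\gen{\bar X}$ is closed under $m_k$.
Choose $\A(t)\in P$ with $t$ of degree $k$, and $t$-null sets
$Z_1,\dots,Z_{k+1}$ that cover $[n]$. For $j\in[n]$ choose $g(j)$ with
$j\in Z_{g(j)}$. A point lying in at most one of the sets $Y_1,\dots,Y_{k+1}$
is not in $t(Y_{g(1)},\dots,Y_{g(n)})$, because the indices of the arguments
containing it form a subset of some $Z_l$. Hence
$t(Y_{g(1)},\dots,Y_{g(n)})\subseteq m_k(\bar Y)$, which proves closure.

Now let $X$ meet every edge. We show by induction on $|S|$ that each
$S\subseteq U\setminus X$ is disjoint from some member of $\gen{\bar X}$. If
$|S|\le k$, then $S$ misses some $X_i$, since otherwise its elements would form
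an edge that misses $X$. If $|S|>k$, take distinct $u_1,\dots,u_{k+1}\in S$ and
sets $Y_l\in\gen{\bar X}$ disjoint from $S\setminus\{u_l\}$. Then $m_k(\bar Y)$
is disjoint from $S$. The case $S=U\setminus X$ gives $X\in\gen{\bar X}$.

2. Let $\D(s)\in P$ with $s$ of arity $n$. Tuples $Y_1,\dots,Y_n$ of subsets of
$U$ correspond to maps $h$ from $U$ to subsets of $[n]$, by
$h(u)=\{j\mid u\in Y_j\}$. We have $s(\bar Y)=\emptyset$ iff all values of $h$
are $s$-null. By part~1, all $Y_j$ belong to $\gen{\bar X}$ iff the values of
$h$ on each edge cover $[n]$. So the violations of $\D(s)$ are exactly the
homomorphisms to its template.\qed
\end{proof}

\begin{corollary}\label{cor:two}
Let $P$ be in class~II. Then $\gen{\bar X}$ is a $P$-family iff $G(\bar X)$ has
an edge (for $k=1$) or is not bipartite (for $k=2$). Moreover
$\Sf[P]=\Sf[\Ck_k]$.
\end{corollary}

\begin{proof}
For $k=1$ the templates are non-empty and have no edges. For $k=2$ they are
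bipartite, and that of $\D_2$ has an edge. This gives the first claim. Together
with Lemma~\ref{lem:closure}.1 it shows that the $P$-families on a finite set
depend only on $k$. So $P$ and $\{\D_2,\Ck_k\}$ have the same finite frames,
and Theorem~\ref{thm:cutfree} applies.\qed
\end{proof}

\subsection{Upper bounds}

\begin{theorem}\label{thm:upper}
Theoremhood in $\Sf[P]$ and in $\Sfi[P]$ is in $\EXP$ if $P$ is in class~II,
and in $\NEXP$ if $P$ is in class~III.
\end{theorem}

\begin{proof}
We use elimination of types~\cite{Pratt}. Let $\Sigma$ be the set of
subformulae of the input $\varphi$, and let $\Ob(\alpha_i/\beta_i)$, $i\in[d]$,
be its members with main operator $\Ob$. A \emph{type} is a set
$u\subseteq\Sigma$ which respects the Boolean truth tables and contains $\psi$
whenever it contains $\Box\psi$. Put $uRv$ iff $u^\Box\subseteq v^\Box$ in the
case of $\Sf$, and iff $u^\Box=v^\Box$ in the case of $\Sfi$.

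For a set $U$ of types and $u\in U$ write $U[u]=\{v\in U\mid uRv\}$ and
$|\psi|=\{v\in U[u]\mid\psi\in v\}$. Call $u$ \emph{good in $U$} if
\begin{itemize}
\item[(a)] $|\psi|\ne U[u]$ for all $\Box\psi\in\Sigma\setminus u$, and
\item[(b)] for each $Y\subseteq U[u]$ there is a $P$-family $\F_{u,Y}$ on
$U[u]$ such that, for all $i$ with $|\beta_i|=Y$, we have
$|\alpha_i|\in\F_{u,Y}$ iff $\Ob(\alpha_i/\beta_i)\in u$.
\end{itemize}
Call $U$ \emph{stable} if all its members are good in $U$.

A non-empty stable set is a $P$-model, with $\eta(u,Y)=\F_{u,Y}$ and with $p$
true at $u$ iff $p\in u$. By induction, $u\Vdash\psi$ iff $\psi\in u$, for all
$\psi\in\Sigma$. Conversely, the set $U$ of types realised in a $P$-model (on
an equivalence relation, for $\Sfi$) is stable. Indeed, if $w$ has type $u$,
then taking types is a map $f:R[w]\to U[u]$ with
$f^{-1}(|\psi|)=\trs\psi\cap R[w]$. This gives (a), and for (b) we take the
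image of $\eta(w,f^{-1}(Y))$ under $f$. By Theorem~\ref{thm:transfer}, then,
$\varphi$ is a theorem iff it belongs to every type in every stable set.

If $u$ is good in $U$ and $U\subseteq U'$, then $u$ is good in $U'$. For (a)
this is clear. For (b) and $Y'\subseteq U'[u]$, take the image of
$\F_{u,Y'\cap U[u]}$ under the inclusion of $U[u]$ in $U'[u]$. Now start with
all types and repeatedly delete a type which is not good in the current set. No
member of a stable set is ever deleted, and the current set is stable once no
deletion is possible. So $\varphi$ is a theorem iff some sequence of deletions
removes all types that omit $\varphi$, and then every maximal sequence does.

It remains to test (b). Only the sets $Y=|\beta_i|$ matter. Let $I$ be the set
of those $i$ with $|\beta_i|=Y$ and $\Ob(\alpha_i/\beta_i)\in u$. If
$I=\emptyset$, the empty family works. Otherwise let
$G=G((|\alpha_i|)_{i\in I})$. By (F1) and Lemma~\ref{lem:closure}, condition
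(b) fails for $Y$ iff
\begin{itemize}
\item some $|\alpha_j|$ with $j\notin I$ and $|\beta_j|=Y$ meets all edges of
$G$, or
\item $G$ has a homomorphism to a template.
\end{itemize}
There are at most $2^{|\Sigma|}$ types, and $G$ has at most $2^{k|\Sigma|}$
edges. In class~II both conditions can be tested in exponential time, by
Corollary~\ref{cor:two}. In class~III we guess a sequence of deletions,
together with a homomorphism for each step that needs one, and verify it in
exponential time.\qed
\end{proof}

\subsection{Lower bounds}

We prove the lower bounds for outer consistency in $\Sfi[P]$. By
Proposition~\ref{prop:cluster}, this means truth throughout a $P$-model on a
finite cluster.

\begin{theorem}\label{thm:exp}
If $P$ has finite degree, outer consistency in $\Sfi[P]$ is $\EXP$-hard.
\end{theorem}

\begin{proof}
Every problem in $\EXP$ is decided by an alternating machine with polynomial
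space~\cite{CKS}. We may assume that all its computations halt, and that each
non-halting configuration has successors numbered $0$ and $1$. For a given
input, code configurations by bit strings of a fixed polynomial length. Let
$\iota(\bar x)$ describe the initial configuration. For $e\in\{0,1\}$ let
$\delta_e(\bar x,\bar y)$ say that $\bar x$ is a configuration and that one of
the following holds:
\begin{itemize}
\item $\bar x$ is halting and accepting, and $\bar y=\bar x$;
\item $\bar x$ is universal, and $\bar y$ is its successor number $e$;
\item $\bar x$ is existential, and $\bar y$ is one of its successors.
\end{itemize}
These are propositional formulae of polynomial size. The input is accepted iff
there is a set $U$ of strings which contains the initial configuration and
contains, for all $u\in U$ and $e\in\{0,1\}$, a string $v_e(u)$ with
$\delta_e(u,v_e(u))$.

Take disjoint tuples of variables $\bar x,\bar y^0,\bar y^1$, and put
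$\theta_0=\bot$ and $\theta_1=\top$. Let $\mathcal A$ consist of
\[
\Diamond\iota(\bar x),\qquad\delta_e(\bar x,\bar y^e),\qquad
\gamma(\bar y^e)\to\Ob(\gamma(\bar x)/\theta_e),
\]
where $e\in\{0,1\}$ and $\gamma$ ranges over the conjunctions of $k$ literals,
repetitions allowed. As $k$ is fixed, $\mathcal A$ has polynomial size.

Given $U$, make it a cluster. At the world $u$ let $\bar x$ have the value $u$
and $\bar y^e$ the value $v_e(u)$. Put $\eta(u,\trs{\theta_e})=\dot v$, where
$v=v_e(u)$. By (F2) this is a $P$-model, and $\mathcal A$ holds throughout it.

Conversely, let $\mathcal A$ hold throughout a $P$-model on a finite cluster,
and let $U$ be the set of values taken by $\bar x$. It contains the initial
configuration. Fix a world $w$ and $e\in\{0,1\}$, and let $v$ be the value of
$\bar y^e$ at $w$. We must show that $v\in U$. The sets $\trs{\gamma(\bar x)}$,
for $\gamma$ true of $v$, lie in one $P$-family, which omits $\emptyset$. By
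Lemma~\ref{lem:closure}.1 some tuple $(w_1,\dots,w_k)$ meets them all. If
$v\notin U$, choose for each $l$ a literal which is true of $v$ and false of
the value of $\bar x$ at $w_l$. For the conjunction $\gamma$ of these literals
the tuple misses $\trs{\gamma(\bar x)}$, a contradiction.\qed
\end{proof}

For class~III we encode $3$-colourability of exponentially large graphs. We
first choose a suitable template. For a $k$-structure $T$ and a finite
non-empty set $I$, the edges of the power $T^I$ are the tuples which are edges
in each coordinate. A \emph{polymorphism} is a homomorphism $f:T^I\to T$. For
$\pi:I\to I'$ the polymorphism $f^\pi:T^{I'}\to T$ is given by
$f^\pi(a)=f(a\circ\pi)$. A \emph{decoding} for $T$ assigns to each polymorphism
$f:T^I\to T$ an index $\xi(f)\in I$, so that $\xi(f^\pi)=\pi(\xi(f))$ for all
$f$ and $\pi$. In the language of~\cite{BOP}, this is an h1 clone homomorphism
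to the projections. We use the following known result.

\begin{theorem}[{\cite[Thm.~1.4]{BOP} with \cite[Thm.~4.1]{BK}}]
\label{thm:cyclic}
If a finite structure $T$ has no decoding, then for every prime $p>|T|$ it has
a polymorphism $T^p\to T$ which is invariant under cyclic shifts of its
arguments.
\end{theorem}

\begin{lemma}\label{lem:template}
If $P$ is in class~III, it has a template $T$ with a decoding such that every
template of $P$ which receives a homomorphism from $T$ also has a homomorphism
to $T$.
\end{lemma}

\begin{proof}
Let $T_0$ be a non-bipartite template if $k=2$, and the template of $\D_2$ if
$k\ge3$. Among the templates that receive a homomorphism from $T_0$, choose $T$
maximal in the homomorphism preorder. It remains to find a decoding.

No template has a constant edge, since $[n]$ is not null. By
Theorem~\ref{thm:cyclic} it therefore suffices to find, for all large primes
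$p$, an edge of $T^p$ whose entries are cyclic shifts of one tuple $c$.

For $k=2$ we argue as in~\cite{BK}. The graph $T$ is not bipartite, so it has a
closed walk $c$ of length $p$. Then $c$ and its shift by $1$ form an edge.

For $k\ge3$ let $a,b\in T$ be the images of $\{1\},\{2\}\in T_0$. Every
$k$-tuple in which both $a$ and $b$ occur is an edge of $T$. Put $c_i=a$ for
$0\le i<p/2$ and $c_i=b$ for $p/2<i<p$, and let $r=\lfloor p/3\rfloor$. The
gaps between the residues $i,i+r,i+2r$ modulo $p$ contain at most $r+1$
residues each. Each of $a$ and $b$ occupies at least $(p-1)/2$ consecutive
residues, and $(p-1)/2>r+1$ for $p>9$. So both occur among
$c_i,c_{i+r},c_{i+2r}$. Hence the shifts of $c$ by $0,r,2r$, with the last
repeated as needed, form an edge.\qed
\end{proof}

Next we need graphs in which every non-edge is witnessed by a bounded number of
bits.

\begin{lemma}\label{lem:graphs}
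It is $\NEXP$-hard to decide $3$-colourability of a directed graph $H$ whose
vertex set is a subset of $\{0,1\}^m$ given by a propositional formula $\nu$,
and whose edges are the pairs of vertices that satisfy a given CNF
$\varepsilon$ with at most six literals per clause.
\end{lemma}

\begin{proof}
Deciding $3$-colourability is $\NEXP$-complete for graphs on $\{0,1\}^n$ whose
edge relation is given by a Boolean circuit~\cite{PY}. Given such a circuit,
let the vertices of $H$ be the strings $(g,x,y,z)$, with $g\in\{0,1,2,3\}$
written in two bits, of the following two kinds. Either $g=0$ and $y,z$ are
zero, or $g>0$ and $z$ lists the gate values of an accepting computation on
$(x,y)$. A formula $\nu$ of polynomial size expresses this. There is an edge
from $(g,x,y,z)$ to $(g',x',y',z')$ iff
\begin{itemize}
\item $0<g<g'$ and $(x,y,z)=(x',y',z')$, or
\item $g\in\{1,2\}$, $g'=0$ and $x=x'$, or
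\item $g=3$, $g'=0$ and $y=x'$.
\end{itemize}
For each pair $(g,g')$ the condition is either false or a conjunction of
equalities between bits. So clauses of at most six literals suffice.

Each original edge $(x,y)$ has been replaced by a triangle, with two vertices
adjacent to $x$ and the third adjacent to $y$. A colouring of $x$ and $y$
extends to this triangle iff their colours differ. Hence $H$ is $3$-colourable
iff the original graph is.\qed
\end{proof}

Fix $T$ and $\xi$ as in Lemma~\ref{lem:template}. We use a version of the
standard gadget built from powers of $T$; compare~\cite{BBKO}. Let $C=[3]$ and
$N=\{(i,j)\in C^2\mid i\ne j\}$, with projections $\pi_1,\pi_2:N\to C$. For a
directed graph $H=(V,E)$, possibly with loops, the $k$-structure $K(H)$ has as
its domain the disjoint union
\[
T\;\sqcup\;(V\times T^C)\;\sqcup\;(V\times V\times T^N).
\]
An element \emph{mentions} the vertices that occur in it. For $x\in V$ let
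$e_x:T^C\to K(H)$ send each constant tuple to its value in $T$, and any other
$a$ to $(x,a)$. For $x,y\in V$ define $e_{xy}:T^N\to K(H)$ by
\[
e_{xy}(a\circ\pi_1)=e_x(a),\qquad e_{xy}(a\circ\pi_2)=e_y(a),\qquad
e_{xy}(b)=(x,y,b)\text{ otherwise}.
\]
This is well defined. Both projections are onto, and
$a\circ\pi_1=a'\circ\pi_2$ means that $a_i=a'_j$ for all $i\ne j$, which forces
$a$ and $a'$ to be the same constant tuple. The edges of $K(H)$ are the edges
of $T$, the images of the edges of $T^C$ under all $e_x$, and the images of the
edges of $T^N$ under the $e_{xy}$ with $(x,y)\in E$.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item $H$ is $3$-colourable iff $K(H)$ has a homomorphism to a template of $P$.
\item A homomorphism $h:H\to H'$ induces a homomorphism
$\hat h:K(H)\to K(H')$ by renaming vertices.
\item For $M\subseteq V$, the substructure induced on the elements that mention
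only vertices in $M$ is $K(H[M])$, where $H[M]$ is the induced subgraph.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $c$ be a $3$-colouring. Define $f:K(H)\to T$ to be the identity on $T$,
and put $f(x,a)=a(c(x))$ and, for $(x,y)\in E$, $f(x,y,b)=b(c(x),c(y))$. The
remaining values are arbitrary. Each $f\circ e_x$, and each $f\circ e_{xy}$
with $(x,y)\in E$, is a coordinate projection. So $f$ is a homomorphism.

Conversely, let $K(H)$ have a homomorphism to a template $T'$. Then so does
$T$, and by the choice of $T$ we get a homomorphism $f:K(H)\to T$. The maps
$f_x=f\circ e_x$ are polymorphisms. For $(x,y)\in E$ so is
$f_{xy}=f\circ e_{xy}$, and $f_x=f_{xy}^{\pi_1}$ and $f_y=f_{xy}^{\pi_2}$.
Hence $(\xi(f_x),\xi(f_y))=\xi(f_{xy})\in N$. So $x\mapsto\xi(f_x)$ is a
$3$-colouring.

2. We have $\hat h\circ e_x=e_{h(x)}$ and $\hat h\circ e_{xy}=e_{h(x)h(y)}$.

3. We must show that an edge which mentions only vertices in $M$ is an edge of
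$K(H[M])$. Suppose that it is the image of $(b_1,\dots,b_k)$ under $e_{xy}$,
with $y\notin M$. Then each $b_l$ has the form $a_l\circ\pi_1$. As $\pi_1$ is
onto, $(a_1,\dots,a_k)$ is an edge of $T^C$, and our edge is its image under
$e_x$. The case $x\notin M$ is symmetric. Finally, if the edge is an image
under some $e_x$ with $x\notin M$, then all the tuples involved are constant,
and it is an edge of $T$.\qed
\end{proof}

The last step presents the exponentially large structure $K(H)$ by polynomially
many obligations.

\begin{theorem}\label{thm:nexp}
If $P$ is in class~III, outer consistency in $\Sfi[P]$ is
$\mathsf{co}\NEXP$-hard.
\end{theorem}

\begin{proof}
Let $H$ be given by $\nu$ and $\varepsilon$ as in Lemma~\ref{lem:graphs}. Call
a subset of a $k$-structure \emph{independent} if no edge has all its entries
in it.

For $J\subseteq[m]$ let $H_J$ be the directed graph on $\{0,1\}^J$ defined by
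those clauses of $\varepsilon$ which involve only positions in $J$. Restriction
of strings is a homomorphism $h_J:H\to H_J$. Let $Z_1,\dots,Z_d$ list the sets
$\hat h_J^{-1}(S')$, where $|J|\le28k^2$ and $S'$ is independent in $K(H_J)$.
These structures $K(H_J)$ have bounded size, so $d$ is polynomial in $m$. Each
$Z_i$ is independent, by Lemma~\ref{lem:gadget}.2.

We claim that every independent $S\subseteq K(H)$ with $|S|\le k$ lies in some
$Z_i$. The set $M$ of vertices mentioned in $S$ has at most $2k$ elements. For
each pair $(x,y)\in M^2$ put into $J$ a position where $x$ and $y$ differ, if
$x\neq y$. If $(x,y)$ is not an edge, also put into $J$ the positions of a
clause that it violates. Then $|J|\le7(2k)^2$, and $h_J$ maps $H[M]$
isomorphically onto $H_J[h_J(M)]$. By Lemma~\ref{lem:gadget}.3, applied to $H$
and to $H_J$, the set $S'=\hat h_J(S)$ is independent. This proves the claim.

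Let $X_i$ be the complement of $Z_i$ in $K(H)$. A $k$-tuple is an edge of
$G(\bar X)$ iff no $Z_i$ contains all its entries. By the claim, this holds iff
its entries include those of an edge of $K(H)$. Any collection of null sets
that includes a cover of $[n]$ is itself a cover. So $G(\bar X)$ and $K(H)$
have the same homomorphisms to each template. By Lemmas~\ref{lem:closure}.2
and~\ref{lem:gadget}.1,
\begin{equation}\label{eq:key}
\gen{\bar X}\text{ is a $P$-family}\quad\text{iff}\quad
H\text{ is not $3$-colourable}.
\end{equation}

Code an element of $K(H)$ by a tag of bounded length, which gives its summand
and its component in $T$, $T^C$ or $T^N$, followed by two $m$-bit strings for
the vertices it mentions. Unused strings are zero. From $\nu$ we obtain a
propositional formula $\kappa$ which defines the set of codes. Membership in
$X_i$ depends only on the tag and on at most $56k^2$ further bits, so it is
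defined by a formula $\gamma_i$ of bounded size. Thus
\[
\mathcal A=\{\kappa\}\cup\{\Ob(\gamma_i/\top)\mid i\in[d]\}
\]
is computable in polynomial time.

Suppose that $\gen{\bar X}$ is a $P$-family. Take the cluster $W=K(H)$, use the
code of each world as its valuation, and put $\eta(w,W)=\gen{\bar X}$ for all
$w$. Then $\mathcal A$ holds throughout. Conversely, let $\mathcal A$ hold
throughout a $P$-model on a cluster $W$. The valuation defines a map
$f:W\to K(H)$ with $f^{-1}(X_i)=\trs{\gamma_i}$. For any $w$, the image of
$\eta(w,W)$ under $f$ is a $P$-family containing all the $X_i$. So
$\gen{\bar X}$ is a $P$-family by (F1). By~\eqref{eq:key}, the set $\mathcal A$
is outer consistent iff $H$ is not $3$-colourable.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Part~1 is Theorem~\ref{thm:cutfree}. Part~2 is Corollary~\ref{cor:red} with
Theorem~\ref{thm:transfer}, and part~4 is Corollary~\ref{cor:outer}.

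For part~3, Corollary~\ref{cor:outer} lets us take $L=\Sfi$ in the last column.
It also shows that $\mathcal A\mapsto\neg\Box\bigwedge\mathcal A$ reduces this
problem to non-theoremhood in both $\Sf[P]$ and $\Sfi[P]$. Theoremhood is
$\PSP$-complete for $\Sf$ and $\mathsf{co}\NP$-complete for
$\Sfi$~\cite{Ladner}. So row~I follows from Corollary~\ref{cor:red} and the
$\NP$-hardness of propositional satisfiability. Rows~II and~III follow from
Theorems~\ref{thm:upper}, \ref{thm:exp} and~\ref{thm:nexp}.\qed
\end{proof}

\section{Applications to Indology}

We do not claim that the additional principles are attested in {\Mimamsa}
texts. They can, however, be used to test how far an analysis depends on the
choice of logic. For instance, by Corollary~\ref{cor:outer} no verdict of outer
consistency depends on the choice between $\Sf$ and $\Sfi$.

The \'Syena prescriptions forbid harming living beings, but enjoin a harmful
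sacrifice on those who wish to harm an enemy. In~\cite{CFGL} they are rendered
as
\[
\mathcal S=\{\,e\to h,\ \ s\to e,\ \ \Ob(\neg h/\top),\ \ \Ob(s/d)\,\}
\]
and shown to be outer consistent in $\bMDL$. We have shortened the variable
names: $h$ stands for harming a living being, $e$ for harming the enemy, $s$
for performing the sacrifice and $d$ for the desire to harm the enemy.

\begin{proposition}
For every $P$, the set $\mathcal S$ is outer consistent in $L[P]$ iff $L$ does
not contain McKinsey's axiom $\Box\Diamond p\to\Diamond\Box p$.
\end{proposition}

\begin{proof}
We use Proposition~\ref{prop:cluster}. If $L$ contains the axiom, the only
cluster that validates $L$ has one point. There $\Ob(\varphi/\psi)$ implies
$\varphi$, by (F2). So $\mathcal S$ would make both $\neg h$ and $h$ true.

Otherwise $\Box(\Diamond p\land\Diamond\neg p)$ is consistent in $L$, and hence
in $L[P]$. So some cluster with at least two points validates $L$, and then so
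does the cluster $W=\{u,v\}$. Make all four variables false at $u$ and true at
$v$. For both worlds $w$ put $\eta(w,W)=\dot u$ and $\eta(w,\{v\})=\dot v$. By
(F2) this is a $P$-model, and $\mathcal S$ holds throughout it.\qed
\end{proof}

At $u$ the agent harms no one and has no desire to harm the enemy, so $u$ is a
Vedic state in the sense of~\cite{CFGL}. The existence of such a state, on
which their account of Prabh\={a}kara's solution rests, is thus compatible with
all the principles considered here.

\section{Conclusions and Future Work}

We have classified the extensions of $\bMDL$ by finitely many aggregation and
consistency principles. Without proper aggregation, obligations can be
eliminated in polynomial time. With it, detecting a conflict is a homomorphism
problem on an exponentially large structure, and the templates determine its
cost. Three questions remain. (i)~In classes~II and~III our lower bounds hold
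for all bases between $\Sf$ and $\Sfi$, but we have matching upper bounds for
theoremhood only at the two endpoints. (ii)~Principles that relate different
conditions, such as deontic detachment, lie outside the classification.
(iii)~So do the prohibitions and the specificity mechanism of~\cite{LGC}, to
which the elimination of Section~\ref{sec:elim} might be adapted.

\end{document}
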